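# Identifying Causal Mechanism Shifts in Dense Nonlinear Additive Models from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Related datasets often come from structural causal models that are complicated but differ in only a few mechanisms. Methods such as iSCAN search for these shifts directly, on the premise that a sparse difference is cheaper to learn than the graphs. We prove this premise for well-conditioned causal additive models with nonparametric, sublinear edge functions. The noise laws are unknown and strongly log-concave, and may be Gaussian. If the difference involves boundedly many of the $d$ variables, then $O(\log d)$ samples recover the shifted nodes, the changed edges, and the function by which each edge changed. No degree bound, faithfulness condition or common causal order is needed. In the same class, deciding whether one given changed edge was added or deleted takes $\Omega(\sqrt d)$ samples. The proof reduces a dense model to an effective additive model with Gaussian confounding, whose edge functions can be read from the tails of bivariate marginals. The dependence on $d$ is optimal, but the constants are obtained by compactness and are not explicit.

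## 1 Introduction

When a system is observed under two conditions, such as healthy and diseased tissue, we often want to know which causal mechanisms changed. The network may have hubs with thousands of parents, while the change involves a few genes. This has motivated methods that estimate the difference between two structural causal models (SCMs) without estimating their directed acyclic graphs (DAGs) [1–3].

Chen, Bello, Aragam and Ravikumar [4] brought this program to nonlinear additive noise models. Their method, iSCAN, identifies shifted nodes at the population level without structural assumptions. However, it estimates the Jacobian of a $d$-dimensional score and recovers a complete causal order. They leave convergence rates and non-Gaussian noise open. The question behind the program therefore remains:

*Can shifts between dense nonlinear models be located from far fewer samples than the models themselves require?*

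The obstacle is that many weak edges can have a strong joint effect. With few samples, a combination of many observed variables behaves like a hidden confounder or mediator, and either can imitate a direct edge. Sparse regression misses these combinations, and invariance tests cannot condition on them.

**Contributions.**

- We give an algorithm that recovers a sparse difference between two dense nonlinear additive models from $O(\log d)$ samples, in time quadratic in $d$ up to logarithms (Theorem 1). It covers Gaussian and non-Gaussian noise together.
- We determine what weak edges can do. In any high-dimensional limit, they contribute only effective edge functions and Gaussian confounding, and a sparse shift changes neither contribution (Propositions 1 and 3). Each effective edge function is determined by the tail of one bivariate marginal (Proposition 2).
- We prove an exponential separation from structure learning, and show that additivity, sublinear growth and sparsity of the difference cannot be dropped (Theorem 2).

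## 2 Preliminaries and Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition 1 (Causal additive model [5]).** A causal additive model on $[d]=\{1,\dots,d\}$ is an SCM

$$X_j=F_j(X)+N_j,\qquad F_j(x)=a_j+\sum_{k}f_{jk}(x_k),\tag{1}$$

with independent centered noises and $f_{jk}(0)=0$. Its graph has an edge $k\to j$ when $f_{jk}\not\equiv0$, and is acyclic.

Let $f_{\cdot k}(t)=(f_{jk}(t))_{j\in[d]}$. Let $J_r(x)$ be the matrix whose $(j,k)$ entry is the $r$th derivative $f^{(r)}_{jk}(x_k)$.

### 2.1 Data from two environments

We observe $m$ independent samples from each of two causal additive models, with laws $P^h$, $h=1,2$. More environments can be compared in pairs.

**Definition 2 (Shifts).** Put $\delta_{jk}=f^2_{jk}-f^1_{jk}$. Let $\nu_j$ be the Kolmogorov distance between the laws of $a_j^1+N_j^1$ and $a_j^2+N_j^2$. The edge $k\to j$ is *changed* if $\delta_{jk}\not\equiv0$. Node $j$ is *shifted* if it has a changed incoming edge or $\nu_j>0$.

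For additive models, these are the functionally shifted edges and shifted nodes of [4].

**Problem setting.** Estimate all $\delta_{jk}$ and the set of shifted nodes, with no knowledge of either DAG.

### 2.2 Related Work

**Direct estimation of differences.** Zhao, Cai and Li [6] estimate sparse differences of precision matrices. Difference DAGs of linear models are studied in [1–3, 7]. The logarithmic sample bounds of [2, 3] require sparse differences of precision matrices. This fails when a single edge into a hub changes, since that alters an entry for every parent of the hub. The closest nonlinear result is [4], which has no finite-sample guarantee.

**Nonlinear causal discovery.** High-dimensional guarantees such as [5, 8] assume sparse neighborhoods. The results of Montagna and Locatello [9] on few environments concern population identifiability. We know of no earlier logarithmic guarantee for shifts at nonlinear mechanisms with unrestricted in-degree.

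**Sources of our techniques.** Li, Shen and Pan [10] use sublinear growth to identify a finite DAG with correlated Gaussian errors. Here Gaussian confounding is derived rather than assumed, and the limiting graph may have no roots or leaves. Identification through tails goes back at least to Chamberlain [11]. Gnecco et al. [12] use pairwise tails to find ancestors in heavy-tailed linear models. Our normal approximation follows Chatterjee's second-order Poincaré method [13]. The lower bounds use the second-moment method with a random direction, as in [14, 15].

## 3 Identifying Causal Mechanism Shifts via Pairwise Tails

Fix $L\ge1$, an integer $s$, and a function $\omega$ with $\omega(t)/t\to0$ as $t\to\infty$. Assumptions A–C apply to each environment.

**Assumption A (Noise).** $N_j$ has density $e^{-V_j}$, where $V_j\in C^2$ and $L^{-2}\le V_j''\le L^2$.

**Assumption B (Conditioning).** Each $f_{jk}$ is $C^3$, $|\mathbb EX_j|\le L$, and for all $x$,
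$$\|J_r(x)\|\le L\quad(r=1,2,3),\qquad \|(I-J_1(x))^{-1}\|\le L.$$

**Assumption C (Sublinear growth).** $|f_{\cdot k}(t)|\le\omega(|t|)$ for all $k$ and $t$.

**Assumption D (Sparse difference).** Some unknown set $D$ of at most $s$ nodes contains all shifted nodes and both ends of every changed edge. Also, $|a_j^2-a_j^1|\le L$.

**Remark 1.** Assumption B is a nonlinear counterpart of bounded covariance eigenvalues. It restricts weights but allows every graph. For example, $f_{jk}=\beta_{jk}\tanh$ is allowed whenever $\|\beta\|\le1/2$. This includes any DAG with $|\beta_{jk}|\le\frac12(\mathrm{indeg}(j)\,\mathrm{outdeg}(k))^{-1/2}$. With high probability it also includes complete DAGs with random weights $\pm c/\sqrt d$, for a small constant $c$.

We estimate how the upper tail of $X_j$ moves with $X_k$. Let $\widehat{\mathbb E}^h$ denote the sample mean in environment $h$. For $j\ne k$ and positive integers $\lambda,B$, define

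$$\widehat H(t)=\widehat{\mathbb E}^h\Big[e^{\lambda\min(X_j,\lambda^2)}\,(1-\lambda|X_k-t|)_+\Big],\tag{2}$$

$$\hat f^h_{jk}(t)=\frac1\lambda\log\frac{\widehat H(t)}{\widehat H(0)}-\frac{t}{B\lambda}\log\frac{\widehat H(B)}{\widehat H(0)}.\tag{3}$$

We evaluate (3) on $B^{-1}\mathbb Z\cap[-B,B]$, interpolate linearly, and extend by constants. If $\widehat H$ vanishes at a grid point, we set $\hat f^h_{jk}=0$.

We also use the Gaussian-kernel dependence measure [16]
$$\mathrm{HSIC}(j,k)=\mathbb E_{(\xi,\xi')\sim\mathcal N(0,I_2)}\big|\mathrm{Cov}(e^{\mathrm i\xi X_j},e^{\mathrm i\xi'X_k})\big|^2.$$

**Algorithm 1.**

*Input:* two datasets, a threshold $\eta$, and a finitely supported probability vector $w$ on scales $\pi=(q,B,\lambda)\in\mathbb N^3$.

1. For each $\pi$ in the support of $w$:
   - Compute $\hat\delta^\pi_{jk}=\hat f^2_{jk}-\hat f^1_{jk}$ for all $j\neq k$.
   - For each $j$, let $C_j$ contain the $\min(q,d-1)$ nodes $k\ne j$ with the largest empirical $\mathrm{HSIC}(j,k)$, summed over both environments. Break ties by index.
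   - In each environment, form the residuals $X_j-\sum_{k\in C_j}\hat f^h_{jk}(X_k)$. Give $j$ a vote of weight $w_\pi$ if the two residual samples have Kolmogorov distance above $\eta$.
2. Return the pointwise $w$-weighted medians $\hat\delta_{jk}$ of the $\hat\delta^\pi_{jk}$, and the set $\widehat I$ of nodes with total vote above $1/2$.

**Theorem 1.** *For all $\rho,\varepsilon>0$ there are $K,\eta,w$, depending only on $(L,\omega,s,\rho,\varepsilon)$, with the following property. Let $d\ge2$ and $0<\alpha<1$, and suppose Assumptions A–D hold. If*
$$m\ge K\log(d/\alpha),$$
*then, with probability at least $1-\alpha$, Algorithm 1 satisfies:*

*(i) $\sup_{|t|\le\rho}|\hat\delta_{jk}(t)-\delta_{jk}(t)|\le\varepsilon$ for all $j\ne k$;*

*(ii) $\{j:\nu_j\ge\varepsilon\}\subseteq\widehat I\subseteq\{j:\nu_j>0\}$.*

In particular, suppose every changed edge has $\sup_{|t|\le\rho}|\delta_{jk}(t)|>2\varepsilon$, and every nonzero $\nu_j$ is at least $\varepsilon$. Thresholding the $\hat\delta_{jk}$ at $\varepsilon$ then recovers the changed edges exactly, with their directions. Their heads, together with $\widehat I$, are exactly the shifted nodes.

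**Remark 2 (Computational complexity).** For fixed $w$, Algorithm 1 takes $O(m^2d^2)$ operations. It computes no causal order.

### 3.1 The effective model

The individual estimates $\hat f^h_{jk}$ can be far from $f^h_{jk}$. To see why their errors cancel, consider an arbitrary sequence of models satisfying A–C, with $d_n$ variables.

We take limits in $n$ along a fixed nonprincipal ultrafilter, so every bounded real sequence converges. A *node* is now a sequence $k=(k_n)$ with $k_n\in[d_n]$. Two nodes are identified if they agree on a set in the ultrafilter. Any finitely many $L^2$-bounded sequences of random variables have a limiting joint law. By Kolmogorov's extension theorem, all these limits can be realized on one probability space. We denote them by the same letters.

**Proposition 1 (Effective model).** *There are Lipschitz functions $\tilde f_{jk}$, with $\tilde f_{jk}(0)=0$ and $|\tilde f_{jk}(t)|\le L\omega(|t|)$, such that in the limit*

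$$X_j=\mathbb EX_j+M_j+W_j+N_j,\qquad M_j=\sum_k\big(\tilde f_{jk}(X_k)-\mathbb E\tilde f_{jk}(X_k)\big).\tag{4}$$

*The sum converges in $L^2$, and:*

*(a) the family $W=(W_j)$ is centered and jointly Gaussian, with $\mathrm{Var}\,W_j\le L^4$;*

*(b) each $N_k$ is independent of $(F_k(X),W,(N_i)_{i\ne k})$;*

*(c) $\log\mathbb Ee^{\lambda|M_j|}=o(\lambda^2)$ as $\lambda\to\infty$.*

**Proposition 2 (Tail formula).** *For $j\ne k$, let $H_\lambda(t)=\mathbb E[e^{\lambda X_j}(1-\lambda|X_k-t|)_+]$ in the limit. There are numbers $\beta_\lambda$ such that, for every $t$,*

$$\frac1\lambda\log\frac{H_\lambda(t)}{H_\lambda(0)}=\tilde f_{jk}(t)-\beta_\lambda t+o(1)\qquad(\lambda\to\infty).\tag{5}$$

Confounding thus contributes only a linear term, which (3) removes.

**Proposition 3 (Shifts are preserved).** *For a sequence of pairs satisfying A–D, we have $\tilde f^2_{jk}-\tilde f^1_{jk}=\lim_n\delta_{jk}$. Moreover, for each $j$ there are constants $c_C$, common to both environments, such that*
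$$X_j-\sum_{k\in C}\tilde f^h_{jk}(X_k)-c_C\ \Longrightarrow\ \lim_n(a_j^h-a_j^1)+N_j^h+W_j$$
*in environment $h$, as the finite set $C$ of nodes increases. Here $W_j$ is independent of $N_j^h$ and has the same Gaussian law for both $h$.*

The scale at which (5) becomes accurate depends on the model. A minimax argument shows that a single weighted vote over finitely many scales works for all models. The proofs are in Appendix A.

## 4 On Identifying Structural Differences

Theorem 1 estimates the change in an edge function. It does not say whether the edge exists, and no procedure with that sample size can.

**Theorem 2.** *There are absolute constants $L,c>0$ and a constant function $\omega$ such that the following holds for $s=2$, large $d$, and $m\le c\sqrt d$. For each task below, every procedure errs with probability at least $1/3$ on some pair of models with Gaussian noise.*

*(i) Under A–D, given that the only change is $\delta_{21}=-\tanh$, decide whether the edge $1\to2$ was added or deleted.*

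*(ii) Under A, B and D, decide whether node 2 is unshifted or its intercept moved by 1.*

*(iii) Under A–D, except that $F_2^h(x)=\tanh(b^h+\langle v,x\rangle)$ with $|v|\le1$, decide whether $|b^2-b^1|$ is $0$ or $1/2$.*

*(iv) Under A–C, decide whether the models are equal or differ only in that $F_2^2=-F_2^1$, where $\mathrm{Var}\,F_2^1(X)\ge1/2$.*

*Finally, locating one unit intercept shift takes $\Omega(\log d)$ samples even when both graphs are empty.*

Part (i) and Theorem 1 give an exponential separation within one model class. Part (ii) shows that nonlinearity alone does not suffice. Part (iii) rules out a logarithmic guarantee for general nonadditive mechanisms, even when each shift moves a single parameter.

## 5 Conclusion

Sparse shifts between dense nonlinear additive models can be located from $\Theta(\log d)$ samples, although the presence of a single strong edge cannot be decided at that sample size. The unlearnable part of the network biases both environments equally, so the bias cancels in their difference.

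### 5.1 Limitations and future work

*Constants.* We prove that $K$ and $w$ exist but do not compute them, and we make no claim about practical performance. A large constant is unavoidable: $K$ must be at least $e^{c/\varepsilon^2}$ (Appendix A.6). Finding subclasses with polynomial dependence on $1/\varepsilon$ is open.

*Other models.* Our assumptions exclude heavy-tailed noise and hubs with unboundedly many strong edges. We also treat $s$ as fixed.

# Supplementary Material

## A Detailed Proofs

Constants $c$ may change between lines but never depend on $n$ or $d$. Gradients are with respect to the noise $N$ unless stated otherwise. Write $J=J_1(X)$ and $A=(I-J)^{-1}$, so $A$ is the Jacobian of $N\mapsto X$.

### A.1 Standard facts and two lemmas

**(F1)** Under Assumption A, the Poincaré, log-Sobolev and Herbst inequalities hold [17]:
$$\mathrm{Var}\,U\le L^2\mathbb E|\nabla U|^2,\quad \mathrm{Ent}(U^2)\le2L^2\mathbb E|\nabla U|^2,\quad \log\mathbb Ee^{U-\mathbb EU}\le\tfrac12L^2\|U\|_{\rm Lip}^2.$$
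Since $\|A\|\le L$, the $X_j$ are uniformly sub-Gaussian.

**(F2)** A density $e^{-V}$ with $L^{-2}\le V''\le L^2$ and mode $z_0$ lies between $c^{-1}e^{-L^2(z-z_0)^2/2}$ and $ce^{-(z-z_0)^2/(2L^2)}$. Its variance is in $[L^{-2},L^2]$. It is the law of $\varphi(Z)$, where $Z$ is standard normal and $0<\varphi'\le L$ [18].

**(F3)** Let $Z,Z'$ be independent standard Gaussian vectors, and put $\mathcal Sv(Z)=\int_0^1\mathbb E_{Z'}v(tZ+\sqrt{1-t^2}Z')\,dt$. Lipschitz functions of $Z$ satisfy $\mathrm{Cov}(U,U')=\mathbb E\langle\mathcal S\nabla_ZU,\nabla_ZU'\rangle$ [13].

**(F4)** The entropy inequality states that $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$. Also, $\mathrm{KL}(Q\|P)\le\log\mathbb E_P(dQ/dP)^2$.

**Lemma 1.** *If $\bar J$ is obtained from $J_1(x)$ by setting some columns to zero, then $\|(I-\bar J)^{-1}\|\le L$.*

*Proof.* Each entry of $(I-J_1(x))^{-1}$ is a sum over directed paths, and a path uses each column at most once. The inverse is therefore affine in each column separately. Column $k$ depends only on $x_k$. Averaging the selected coordinates $x_k$ independently over $[0,t]$ preserves the norm bound and replaces those columns by $f_{\cdot k}(t)/t$. Let $t\to\infty$. ∎

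**Lemma 2.** *Let $y=y(N)$ be a $C^1$ vector field with $|y|\le c$ and $\|\nabla y\|_{\rm HS}\le c$. If events $E_i$ have probability at most $p<1$, then $\sum_i\mathbb E[y_i^2\mathbf 1_{E_i}]\le c'/\log(1/p)$.*

*Proof.* Apply (F4) with $dQ\propto y_i^2\,dP$ and $g=\log(1/p)\mathbf 1_{E_i}$, and then (F1):
$$\log(1/p)\,\mathbb E[y_i^2\mathbf 1_{E_i}]\le2L^2\mathbb E|\nabla y_i|^2+(\log2)\,\mathbb Ey_i^2.$$
Sum over $i$. ∎

### A.2 Proof of Proposition 1

Let $\mathcal H$ consist of the $L^2$-bounded sequences $y=(y_n)$ of $\mathbb R^{d_n}$-valued functions of the noise. Set $\|y\|_{\mathcal H}^2=\lim_n\mathbb E|y_n|^2$ and identify sequences at distance zero. This ultraproduct is a Hilbert space [19].

For a finite set $C$ of nodes, let $\Pi_C$ be the coordinate projection onto $C$, and let $Q_C=I-\Pi_C$. Limits in $C$ are along finite sets ordered by inclusion, and are always taken after the limit in $n$. The increasing projections $\Pi_C$ converge strongly on $\mathcal H$ to a projection $\Pi$. Put $Q=I-\Pi$.

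**Step 1: Influence through weak edges.** Let $T_C=I-Q_CJ^\top$ and $T=I-QJ^\top$. By Lemma 1, $T_C$ and its adjoint are bounded below by $1/L$. They converge strongly to $T$ and its adjoint, so $T$ is invertible. The identity
$$T_C^{-1}-T^{-1}=T_C^{-1}(T-T_C)T^{-1}$$
shows that the inverses also converge strongly.

Fix a node $j$, and define
$$z^C=T_C^{-1}e_j,\qquad z_j=\lim_Cz^C,\qquad\gamma_j=\mathbb Ez_j.$$
Pointwise, $|z^C|\le L$, and $z^C$ is supported on $j$ and its ancestors. We choose representatives of $z_j$ and $\gamma_j$ with these two properties. From $z^C=e_j+Q_CJ^\top z^C$ we get

$$z_j=e_j+QJ^\top z_j,\qquad\Pi z_j=\Pi\gamma_j=e_j.\tag{6}$$

**Step 2: The derivative of $z^C$ is small.** Put $\kappa^C=J_2(X)^\top z^C$. Differentiating the equation for $z^C$ gives
$$\nabla z^C=T_C^{-1}\mathrm{diag}(Q_C\kappa^C)A,\qquad\nabla\kappa^C=\mathrm{diag}(J_3^\top z^C)A+J_2^\top\nabla z^C.$$
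The diagonal matrices arise from additivity. Both $z^C$ and $\kappa^C$ therefore satisfy the hypotheses of Lemma 2, uniformly in $C$.

Let $y^C$ be either field; it converges in $\mathcal H$. Fix $C_0$ and $\tau\in(0,1)$. For each $n$, at most $c/\tau$ coordinates of $y^{C_0}$ have second moment above $\tau$, so a finite set of nodes covers them. Suppose $C$ contains this set. For $i\notin C$, the event $\{(y_i^{C_0})^2>\sqrt\tau\}$ has probability at most $\sqrt\tau$. Lemma 2 gives
$$\lim_n\mathbb E|Q_Cy^C|_\infty^2\le2\|y^C-y^{C_0}\|_{\mathcal H}^2+2\sqrt\tau+\frac{c}{\log(1/\tau)}.$$
Taking $C_0$ large and $\tau$ small, and using the formula for $\nabla z^C$, we obtain

$$\lim_C\lim_n\mathbb E\big[|Q_Cz^C|_\infty^2+\|\nabla z^C\|^2\big]=0.\tag{7}$$

By the Poincaré inequality, every bounded deterministic sequence of vectors $b$ satisfies

$$\lim_n\mathbb E\langle b,z_j-\gamma_j\rangle^2=0.\tag{8}$$

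**Step 3: Effective edges.** Define
$$\tilde f_{jk}(t)=\langle\gamma_j,f_{\cdot k}(t)\rangle.$$
These functions are uniformly Lipschitz, vanish at zero, and are bounded by $L\omega(|t|)$. They converge locally uniformly in $n$, and we use the same symbol for the limit.

The $k$th coordinate of $J^\top(z_j-\gamma_j)$ is $\langle f'_{\cdot k}(X_k),z_j-\gamma_j\rangle$. It is bounded, $X_k$ is tight, and $t\mapsto f'_{\cdot k}(t)$ is $L$-Lipschitz. Applying (8) to $b=f'_{\cdot k}(t)$ on finite grids of $t$ shows that this coordinate tends to zero in $L^2$. Hence $\Pi J^\top z_j=\Pi J^\top\gamma_j$.

Set $R_j^C=X_j-\sum_{k\in C}\tilde f_{jk}(X_k)$. By (6), in $\mathcal H$,

$$\nabla R_j^C=A^\top(e_j-\Pi_CJ^\top\gamma_j)\ \longrightarrow\ A^\top(e_j-\Pi J^\top z_j)=A^\top(I-J^\top)z_j=z_j.\tag{9}$$

By the Poincaré inequality, the centered $R_j^C$ converge in $L^2$ on the limit space. Call their limit $R_j$ and put $W_j=R_j-N_j$. This gives (4).

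The gradient of $R_j^C-N_j$ tends to $Qz_j$, so $\mathrm{Var}\,W_j\le L^4$. For each node $k$, the $k$th coordinate of $Qz_j$ vanishes. The Poincaré inequality in $N_k$ alone shows that $R_j^C-N_j$ is, up to an $L^2$ error that vanishes in the limit, a function of the other noises. Since $F_k(X)$ is exactly such a function, (b) follows.

**Step 4: Gaussianity.** Let $U^C$ be a fixed finite linear combination of the centered variables $R_j^C-N_j$. Let $y^C$ be the same combination of the fields $Q_CT_C^{-1}e_j$. Write $N_i=\varphi_i(Z_i)$ as in (F2). By (9), $\nabla_ZU^C$ differs from $(\varphi_i'(Z_i)y_i^C)_i$ by a field that tends to zero in $\mathcal H$.

Let $\bar Z_i$ be $Z_i$ clipped to $[-a,a]$, and set $v_i=\varphi_i'(\bar Z_i)y_i^C$. By Lemma 2, this clipping causes a mean squared error of at most $c/a^2$. The change-of-variables formula gives $\varphi''=\varphi'(V'(\varphi)\varphi'-z)$, so $|\varphi_i''|\le c_a$ on $[-a,a]$. Thus
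$$\|\nabla_Zv\|\le c_a|y^C|_\infty+L^2\|\nabla y^C\|,$$
which tends to zero in $L^2$ by (7). As $v$ is bounded, the Gaussian Poincaré inequality gives
$$\mathrm{Var}\langle\mathcal Sv,v\rangle\le c\,\mathbb E\|\nabla_Zv\|^2\to0.$$

Now let $a\to\infty$. The variable $\Gamma=\langle\mathcal S\nabla_ZU^C,\nabla_ZU^C\rangle$ then satisfies $\lim_C\lim_n\mathbb E|\Gamma-\mathbb E\Gamma|=0$. By (F3), the characteristic function $\chi$ of $U^C$ obeys
$$\chi'(t)=-t\,\mathbb E[\Gamma e^{\mathrm itU^C}]=-t(\mathbb E\Gamma)\chi(t)+o(1),$$
locally uniformly in $t$. The limit of $U^C$ is therefore Gaussian, proving (a).

**Step 5: Tails of $M_j$.** Since column $k$ of $J_1(x)$ depends only on $x_k$, at each $n$ we have
$$\sum_k\|\tilde f_{jk}'\|_\infty^2=\sup_x|J_1(x)^\top\gamma_j|^2\le L^4.$$
So $\ell_k=\lim_n\|\tilde f'_{jk}\|_\infty$ is square summable over the nodes. Let $M_j^C$ be the partial sum in (4). Herbst's inequality and Fatou's lemma give
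$$\log\mathbb Ee^{\pm\lambda(M_j-M_j^C)}\le\tfrac12L^4\lambda^2\sum_{k\notin C}\ell_k^2.$$
For every $\theta>0$, sublinearity gives $|M_j^C|\le\theta\sum_{k\in C}|X_k|+c_{\theta,C}$. Hence $\log\mathbb Ee^{\lambda|M_j^C|}=o(\lambda^2)$ for fixed $C$. Combining the two bounds by Cauchy–Schwarz and increasing $C$ proves (c). ∎

### A.3 Proof of Proposition 2

Let $P$ denote the law on the limit space. Asymptotic notation refers to $\lambda\to\infty$.

**Step 1: Translating the noise.** For a bounded deterministic sequence of vectors $b$, put
$$\zeta(b)=\sum_ib_iV_i'(N_i),\qquad\Lambda(b)=\sum_i\big[V_i(N_i)-V_i(N_i+b_i)\big].$$
Then $e^{\Lambda(b)}$ is the density of the law of $N-b$ with respect to that of $N$. Assumption A gives

$$-\zeta(b)-\tfrac12L^2|b|^2\le\Lambda(b)\le-\zeta(b).\tag{10}$$

Because $\mathbb Ee^{\Lambda(b)}=1$ for every $b$, the first inequality shows that $\zeta(b)$ is sub-Gaussian. The second shows that all moments of $e^{\Lambda(b)}$ are bounded in $n$.

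For any node $l$,
$$R_l^C(N-b)-R_l^C(N)=-\int_0^1\langle b,\nabla R_l^C(N-tb)\rangle\,dt.$$
By (8), (9) and Cauchy–Schwarz against $e^{\Lambda(tb)}$, this converges in $L^1$ to $-\langle\gamma_l,b\rangle$. Thus, in the limit, weighting $P$ by $e^{\Lambda(b)}$ translates the law of $(R_j,R_k)$ by $-(\langle\gamma_j,b\rangle,\langle\gamma_k,b\rangle)$.

For $u\in\mathbb R$, define $dP^*\propto e^{\lambda R_j+uR_k}\,dP$. The translation identity and (10) yield

$$\mathbb E^*\exp\big(\langle\lambda\gamma_j+u\gamma_k,b\rangle-\zeta(b)\big)\le e^{L^2|b|^2/2}.\tag{11}$$

**Step 2: Choosing the tilt.** Apply Proposition 1(a,b). Under $P^*$, the noise $N_k$ is exponentially tilted by $u$ and remains independent of $(F_k(X),W_k)$. By (F2), its mean vanishes at $u=0$ and increases in $u$ at rate at least $L^{-2}$. The variable $W_k$ is Gaussian with unchanged variance and mean $\lambda\,\mathrm{Cov}(W_j,W_k)+u\,\mathrm{Var}\,W_k$.

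We can therefore choose $u=O(\lambda)$ so that $\mathbb E^*R_k=0$. With this choice,
$$\mathrm{Var}^*R_k=O(1),\qquad\mathbb E(dP^*/dP)^2=e^{O(\lambda^2)}.$$

Put $M=|M_j|+|M_k|$. For fixed $a,a',\theta>0$, splitting at $M=\theta\lambda$ and using Cauchy–Schwarz gives
$$\mathbb E^*e^{a\lambda M}\le e^{a\theta\lambda^2}+e^{O(\lambda^2)}\Big(e^{-a'\theta\lambda^2}\,\mathbb Ee^{(2a+a')\lambda M}\Big)^{1/2}.$$
By Proposition 1(c), the second term tends to zero if $a'$ is large. Since $\theta$ is arbitrary,

$$\log\mathbb E^*e^{a\lambda M}=o(\lambda^2).\tag{12}$$

In particular, (4) gives $X_k=o(\lambda)$ in $P^*$-probability.

**Step 3: Restricting $X_k$ to a window.** Fix $t$. Let $g_t=(1-\lambda|X_k-t|)_+$ and $dP_t\propto g_te^{\lambda X_j}\,dP$.

Let $z_0$ be the mode of $N_k$ under $P^*$. Then $N_k-z_0$ is tight, so $F_k(X)+z_0=o(\lambda)$ in probability. Condition on $F_k(X)$ and use the density lower bound in (F2). This gives $\mathbb E^*g_t\ge e^{-o(\lambda^2)}$.

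By (4), $dP_t/dP^*\propto g_te^Y$, where $Y=\lambda M_j+uM_k-uX_k$. On the support of $g_t$ we have $|Y|\le c\lambda(1+M)$. Thus (12) implies
$$\mathbb E^*[g_t^2e^{2Y}]\le e^{o(\lambda^2)},\qquad\mathbb E^*[g_te^Y]\ge\frac{(\mathbb E^*g_t)^2}{\mathbb E^*[g_te^{-Y}]}\ge e^{-o(\lambda^2)}.$$
Hence $\mathrm{KL}(P_t\|P^*)=o(\lambda^2)$. Apply (F4) and (11) to all real multiples of $b$, and optimize over the multiple:

$$\mathbb E_{P_t}\zeta(b)=\langle\lambda\gamma_j+u\gamma_k,b\rangle+o(\lambda).\tag{13}$$

We also need two cruder bounds. Under $P$, (F2) gives $\mathbb Eg_t\ge c/\lambda$. Since $(\mathbb Eg_t)^2\le H_\lambda(t)\,\mathbb Ee^{-\lambda X_j}$,

$$H_\lambda(t)\ge e^{-O(\lambda^2)},\qquad\mathrm{KL}(P_t\|P)=O(\lambda^2).\tag{14}$$

**Step 4: Comparing two windows.** Fix $t'$ and put $\Delta=t'-t$. At finite $n$, the density of $X$ is $\exp(-\sum_iV_i(x_i-F_i(x)))$. Translating only its $k$th argument gives
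$$\mathbb E[e^{\lambda X_j}g_{t'}]=\mathbb E\big[e^{\lambda X_j}g_t\,e^{\Lambda(b(X_k))}\big],\qquad b(x)=\Delta e_k-f_{\cdot k}(x+\Delta)+f_{\cdot k}(x).$$
The vectors $b(x)$ and $b'(x)$ are uniformly bounded. On the support of $g_t$, (10) gives
$$\Lambda(b(X_k))\ge-\zeta(b(t))-\Xi/\lambda-c,\qquad\Xi=\lambda\int_{t-1/\lambda}^{t+1/\lambda}|\zeta(b'(x))|\,dx.$$
By Jensen's inequality, $\mathbb Ee^{\Xi^2/c}\le2$ for some $c$ independent of $n$ and $\lambda$. Uniform integrability lets us pass to the limit in $n$. There, (F4) and (14) give $\mathbb E_{P_t}\Xi=O(\lambda)$. Jensen's inequality and (13) now yield
$$\log\frac{H_\lambda(t')}{H_\lambda(t)}\ge-\langle\lambda\gamma_j+u\gamma_k,b(t)\rangle-o(\lambda).$$

By (6), $\langle\gamma_j,b(t)\rangle=\tilde f_{jk}(t)-\tilde f_{jk}(t')$. Also $\langle\gamma_k,b(t)\rangle=\Delta$, because $\gamma_k$ is supported on $k$ and its ancestors, while $f_{\cdot k}$ is supported on its children. Therefore
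$$\frac1\lambda\log\frac{H_\lambda(t')}{H_\lambda(t)}\ge\tilde f_{jk}(t')-\tilde f_{jk}(t)-\frac u\lambda(t'-t)-o(1).$$
Exchanging $t$ and $t'$ gives the opposite inequality. This proves (5) with $\beta_\lambda=u/\lambda$. ∎

### A.4 Proof of Proposition 3

The sets $D$ are covered by a finite set of nodes, which we also call $D$. The log-likelihood ratio of the two models is
$$\sum_{l\in D}\Big[V_l^1\big(N_l^2+F_l^2(X)-F_l^1(X)\big)-V_l^2(N_l^2)\Big].$$
Here $|V_l^h(z)|\le c(1+z^2)$ and $|F_l^2-F_l^1|\le L+2L\sum_{k\in D}|X_k|$. So $\mathrm{KL}(P^2\|P^1)\le c$, and (F4) gives, for every event $E$,

$$P^2(E)\le\frac{c+\log2}{\log(1/P^1(E))}.\tag{15}$$

For $C\supseteq D$, the field $z^C$ is the same function of $x$ in both models, since $T_C$ uses only columns of $J$ outside $C$. By (8), $\langle b,z^C\rangle$ converges in $P^h$-probability to $\langle b,\gamma_j^h\rangle$. By (15), the two limits agree. Taking $b=\gamma_j^2-\gamma_j^1$ shows that $\gamma_j^1=\gamma_j^2$ in $\mathcal H$.

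The vector $f^2_{\cdot k}-f^1_{\cdot k}$ is supported on $D$, where $\gamma_j$ agrees with $e_j$ by (6). This proves $\tilde f^2_{jk}-\tilde f^1_{jk}=\lim_n\delta_{jk}$.

For $C\supseteq D$, put $U^C(x)=F_j^1(x)-\sum_{k\in C}\tilde f^1_{jk}(x_k)$. Up to an error that vanishes in $n$, the residual in environment $h$ equals
$$a_j^h-a_j^1+N_j^h+U^C(X).$$
Let $N'$ collect the noises outside $D\cup\{j\}$. In both environments, $N'$ is the same function of $x$, has the same law, and is independent of $N_j^h$.

In environment 1, the derivatives of $U^C$ in the noises of $D\cup\{j\}$ tend to zero, by (6) and (9). By the Poincaré inequality in those coordinates, $U^C-G^C(N')\to0$ in $P^1$-probability, where $G^C(N')=\mathbb E^1[U^C\mid N']$. By (15), the same holds under $P^2$. Finally, $G^C(N')-\mathbb E^1U^C$ converges in law to $W_j$. Take $c_C=\lim_n\mathbb E^1U^C$. ∎

### A.5 Proof of Theorem 1

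**The threshold.** Consider noise laws $N^1,N^2$ in the weak closure of the class in Assumption A, a number $|a|\le L$, and an independent centered Gaussian $W$ of variance at most $L^4$. These form a compact family. The noise densities are uniformly bounded, so Kolmogorov distance is continuous on it. Gaussian convolution is injective. Hence there is $\eta>0$ such that, whenever $N^1$ and $a+N^2$ are at distance at least $\varepsilon$, their sums with $W$ are at distance at least $2\eta$.

An *instance* consists of a pair of models satisfying A–D, nodes $j\ne k$, and two probability measures $\widehat P^1,\widehat P^2$ on which we run Step 1 of the algorithm. Call it *$r$-accurate* if all marginals of $\widehat P^h$ on at most $r$ nodes are within $1/r$ of those of $P^h$, in the bounded Lipschitz metric.

Let $e_\pi\in\{0,1\}$ indicate that scale $\pi$ makes at least one of these errors:

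- $\sup_{|t|\le\rho}|\hat\delta^\pi_{jk}(t)-\delta_{jk}(t)|>\varepsilon$;
- it votes for $j$ although $\nu_j=0$;
- it does not vote for $j$ although $\nu_j\ge\varepsilon$.

**Step 1: Every limit has good scales.** Take a sequence whose $n$th instance is $n$-accurate. We claim that

$$\limsup_{q\to\infty}\ \limsup_{B\to\infty}\ \limsup_{\lambda\to\infty}\ \lim_ne_{(q,B,\lambda)}=0.\tag{16}$$

The measures $\widehat P^h$ and $P^h$ have the same limiting marginals. The truncation in (2) changes $H_\lambda(t)$ by $O(e^{-c\lambda^4})$, which is negligible by (14). By Proposition 2, as $n$ and then $\lambda$ increase, the grid values (3) converge to
$$\tilde f^h_{jk}(t)-t\,\tilde f^h_{jk}(B)/B.$$
As $B\to\infty$, their interpolants converge locally uniformly to $\tilde f^h_{jk}$, by sublinearity. This holds for every pair of distinct nodes. Proposition 3 now rules out the first error.

Next, suppose $\tilde f^h_{jl}\not\equiv0$. Then $l\ne j$, by the support property of $\gamma_j$. Moreover, $X_j$ and $X_l$ are dependent in the limit. Otherwise the left side of (5) would tend to zero, so $\tilde f^h_{jl}$ would be linear, and hence zero by sublinearity. Their limiting HSIC is therefore positive.

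For a complex unit vector $v$, the Poincaré inequality gives $\mathrm{Var}\sum_lv_le^{\mathrm i\xi'X_l}\le L^4\xi'^2$. By Cauchy–Schwarz and duality, at each $n$,
$$\sum_l\mathrm{HSIC}(j,l)\le L^4.$$
The HSIC values under $\widehat P^h$ approach those under $P^h$ uniformly over pairs. So only boundedly many nodes can outrank $l$, and $l\in C_j$ for all large $q$.

Thus $C_j$ eventually contains any given finite set of effective parents of $j$ in either environment. Other nodes contribute zero to the limiting residuals. By Proposition 3, after a common translation, the two residual laws converge in the iterated limit to those of
$$N_j^1+W_j\qquad\text{and}\qquad\lim_n(a_j^2-a_j^1)+N_j^2+W_j.$$
These laws have bounded densities, so the Kolmogorov distances converge too. The choice of $\eta$ rules out the other two errors, proving (16).

**Step 2: One vote works for all instances.** This step is the separation argument behind Mazur's lemma. Let $\mathcal K_r$ be the closure, in the compact metrizable space $\{0,1\}^{\mathbb N^3}$, of the profiles $(e_\pi)$ of $r$-accurate instances. Put $\mathcal K=\bigcap_r\mathcal K_r$.

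Every point of $\mathcal K$ is a limit of profiles of $n$-accurate instances, so its iterated limit superior in (16) is zero. Three applications of the reverse Fatou lemma give
$$\inf_\pi\int e_\pi\,d\mu=0\quad\text{for every Borel probability measure }\mu\text{ on }\mathcal K.$$

The convex hull of the coordinate functions $e_\pi$ must therefore meet the open convex set $\{g\in C(\mathcal K):\max g<1/3\}$. Otherwise, the Hahn–Banach and Riesz theorems would give a separating measure. It would be positive, since that set is stable under subtracting nonnegative functions. After normalization it would satisfy $\int e_\pi\,d\mu\ge1/3$ for all $\pi$, a contradiction.

We obtain a finitely supported $w$ with $\sum_\pi w_\pi e_\pi<1/3$ on $\mathcal K$. By compactness, the same inequality holds on some $\mathcal K_r$. For $r$-accurate inputs and each $(j,k)$, the correct scales thus have weight above $2/3$. The weighted medians and majority votes then satisfy (i) and (ii).

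**Step 3: Sampling.** Marginals on $r$ nodes are uniformly tight. Hence $r$-accuracy follows from estimating, to a fixed precision, the means of a fixed finite family of bounded functions on each $r$-tuple of nodes. By Hoeffding's inequality and a union bound, the empirical measures fail to be $r$-accurate with probability at most $c\,d^re^{-m/c}$. This is at most $\alpha$ when $m\ge K\log(d/\alpha)$ and $K$ is large enough. ∎

### A.6 Proof of Theorem 2

Let $p=d-2$, $Y=(X_1,X_2)$ and $Z=(X_3,\dots,X_d)$. Draw $u$ uniformly from $\{\pm p^{-1/2}\}^p$, once for both environments, and put $W=\langle u,Z\rangle$.

**Lemma 3.** *Suppose that, in environment $h$, $(Y,Z)$ has density $\varrho_h(Y,\langle u,Z\rangle)$ with respect to $P_0^h=\mathrm{Law}^h(Y)\otimes\mathcal N(0,I_p)$. Suppose that $\varrho_h$ and $P_0^h$ do not depend on $u$, and that $\mathbb E_0\varrho_h^2\le\kappa$. If $m\le c\sqrt p$, where $c=c(\kappa)$ is small, then the $u$-averaged law of the data is within total variation $1/20$ of $(P_0^1\otimes P_0^2)^{\otimes m}$.*

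*Proof.* Expand $\varrho_h(y,\cdot)$ in Hermite polynomials; its constant term is 1. This gives
$$\mathbb E_0\big[\varrho_h(Y,\langle u,Z\rangle)\varrho_h(Y,\langle u',Z\rangle)\big]=1+\sum_{i\ge1}b_{h,i}\langle u,u'\rangle^i,$$
where $b_{h,i}\ge0$ and $\sum_ib_{h,i}\le\kappa$. The chi-squared divergence of the averaged law is therefore at most $\mathbb E\exp(2m\kappa|\langle u,u'\rangle|)-1$, for independent $u,u'$. Since $\sqrt p\,\langle u,u'\rangle$ is sub-Gaussian, this tends to zero with $c$, uniformly in $p$. ∎

In the following pairs, all noises $N_i$ are standard normal, and $Z\sim\mathcal N(0,I_p)$ unless specified otherwise. The index $h\in\{1,2\}$ is the environment.

**(i)** In both alternatives, $X_1=N_1$.

- Deleted: $X_2=(2-h)\tanh X_1+\sqrt2N_2$.
- Added: $Z=u\tanh X_1+(N_3,\dots,N_d)$ and $X_2=W-(h-1)\tanh X_1+N_2$.

**(ii)**

- Unshifted: $X_1=h+W+N_1$ and $X_2=\tanh X_1+2W+N_2$.
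- Shifted: $X_1=h+\sqrt2N_1$ and $X_2=\tanh X_1+X_1-h+\sqrt3N_2$.

**(iii)**

- Unshifted: $X_1=h+W+N_1$ and $X_2=\tanh W+N_2$.
- Shifted: $X_1=h+\sqrt2N_1$ and $X_2=\tanh\big((X_1-h)/2+W/\sqrt2\big)+N_2$.

**(iv)** In both alternatives, $X_1=N_1$.

- Unshifted: $X_2=W+N_2$.
- Shifted: $X_2=(-1)^hW+N_2$.

In each case, the two alternatives give the same law of $Y$ in each environment. For (ii) and (iii), this follows from $W\mid X_1\sim\mathcal N((X_1-h)/2,1/2)$ in the first alternative.

We check the second moments in Lemma 3. When $Y$ is independent of $Z$, we have $\varrho_h=1$.

- In the second alternative of (i), $W\mid Y\sim\mathcal N(\tanh X_1+G/2,1/2)$, where $G=X_2-(2-h)\tanh X_1\sim\mathcal N(0,2)$. Hence $\mathbb E_0\varrho_h^2\le\frac2{\sqrt3}\mathbb E\exp\big(\frac23(1+|G|/2)^2\big)<\infty$.
- In (ii) and (iv), $W$ and an invertible function of $Y$ are nondegenerate and jointly Gaussian, so the moment is finite.
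- In (iii), observing $X_2$ multiplies the conditional density of $W$ given $X_1$ by at most $e^{2|X_2|+1}\le e^{2|N_2|+3}$. The last quantity is integrable and independent of $(W,X_1)$. So $\mathbb E_0\varrho_h^2=\mathbb E\varrho_h<\infty$.

To meet Assumption C, fix a smooth function $\psi$ that equals the identity on $[-1,1]$ and is bounded together with its derivatives. In every structural equation, replace $W$ by $\sum_iu_i\sqrt p\,\psi(Z_i/\sqrt p)$, except inside the nonadditive mechanisms of (iii). This changes the data with probability at most $c'mp\,e^{-p/c'}=o(1)$.

Only rows 1 and 2 and column 1 of each $J_r$ are nonzero, and they have bounded norms. Directed paths have length at most two, so the resolvents are bounded too. The stated assumptions thus hold with absolute constants. By Lemma 3, the two averaged alternatives are within total variation $1/10+o(1)$. Every test therefore errs with probability at least $1/3$ for some alternative and some $u$.

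For the last assertion, take independent standard normal variables and move one unknown intercept by 1. The $d$ resulting data laws have pairwise KL divergence $m$. Fano's inequality bounds the error below by $1-(m+\log2)/\log d$. ∎

**Dependence on $\varepsilon$.** In (ii), replace the two equations for $X_2$ by
$$X_2=2\varepsilon W+N_2\qquad\text{and}\qquad X_2=\psi(\varepsilon X_1)-\varepsilon h+\sqrt{1+2\varepsilon^2}\,N_2.$$
After truncating $W$ as above, both pairs satisfy A–D. The first has $\nu_2=0$, and the second has $\nu_2$ of order $\varepsilon$. The same argument applies unless some sample has $|X_1|>1/\varepsilon$. For small $\varepsilon$, every procedure therefore fails when $m\le\min(c\sqrt d,e^{c/\varepsilon^2})$. Taking $d$ of order $e^{2c/\varepsilon^2}$ shows that the constant in Theorem 1 satisfies $K\ge e^{c'/\varepsilon^2}$.
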